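# One Normalization, One Hierarchy: Margin Limits of Linear Truth Encodings in One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravfogel et al. (2025) showed that when facts form a bijection, layer normalization lets a one-layer transformer separate true from false statements linearly, with a margin independent of the vocabulary size. We determine how far this extends for representations that normalize the sum of a subject vector and an attribute vector, with no restriction on width or weights. The optimal margin for a bijection is exactly $1/2$. The tables of facts that reach $1/2$ are the series–parallel ones and their complements, and these include every taxonomy. With $n$ subjects, normalization improves on the classical inner-product margin by a factor of at most $\frac2\pi\ln n+O(1)$, and this factor is attained. Our main result is that the improvement can be used only once per normalization. With $G$ parallel normalizations, $G$ independent copies of a taxonomy have optimal margin at least $1/(2G)$. For $G+1$ independent copies of *any* table, the optimal margin falls back to the classical one, up to a factor depending only on $G$. For example, one normalization encodes comparisons between $n$ dates with margin $1$, but membership in an interval of dates only with margin $\Theta(1/\log n)$.

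## 1 Introduction

Linear probes can often tell true statements from false ones in the hidden states of a language model (Azaria and Mitchell, 2023; Marks and Tegmark, 2024). Ravfogel et al. (2025) gave a mechanism for this in a one-layer transformer. Attention adds a vector for the subject $x$ to a vector for the attribute $y$, and the two partly cancel when $y$ is the correct attribute $g(x)$. Layer normalization then converts the smaller norm into a linear feature. Their Theorem 2 shows that no linear separator exists before normalization. After normalization, it guarantees a margin that approaches $1/(2\sqrt2)$ for suitable weights, however many facts there are.

That theorem concerns a single bijection $g$. Its authors name transitivity, type constraints and multiple relations as features of real data that their setting omits. We ask *which* collections of facts the mechanism can handle, and *with what margin*. The margin is the natural quantity here, since we will see that every table of subject–attribute facts is separable with some positive margin.

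For a single structure, the mechanism does more than was known. The constant $1/(2\sqrt2)$ improves to $1/2$ and no further. Margins approaching $1/2$ are also available for every taxonomy, whatever its size and depth, and we characterize all tables with this property (Theorem 1). Inner products of unit vectors cannot do this: their margin on deep taxonomies and long orders tends to zero. We find the largest possible ratio between the two margins up to an additive $1$ (Theorem 2).

The advantage disappears when a second structure is added. Suppose each entity has two independent fields, such as a place in a geographic taxonomy and a place in a taxonomy of occupations. Then one normalization does no better, up to a constant, than inner products do on the easier field (Theorem 3). This holds for arbitrary tables and at any width, so giving the fields orthogonal subspaces does not help. More generally, $G$ parallel normalizations keep the advantage for $G$ fields and lose it for $G+1$ (Theorem 4). Finally, if a relation token is added to the sum, two distinct bijections already rule out linear separation after one normalization (Theorem 5).

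These results concern what can be represented, so the upper bounds on the margin hold for every training procedure. They apply to one-layer attention-only models with position-based attention, and to a single head with learned attention read at a token after the statement.

## 2 Related work

The closest work is Ravfogel et al. (2025). The four-point argument that opens our proof of Theorem 1 is theirs, as is the idea of reading an inverse norm from a constant coordinate. Ravfogel et al. (2026) treat several relations, but study recall rather than truth and leave normalization out of the theory. Poulis et al. (2026) test the limits of truth directions empirically. Ni et al. (2024) show that normalization solves XOR and that deep stacks of it fit arbitrary labels. They also argue that normalizing in groups (Wu and He, 2018) increases nonlinearity. Theorem 4 separates $G$ groups from $G+1$ in terms of margin.

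Recent lower bounds for one attention layer count the heads needed for parity and related functions (Hsu, 2026; Rajaraman et al., 2026). Theorem 5 is a degree argument of this kind, in the tradition of Minsky and Papert (1969). Hsu and Xu (2026) show that one head cannot support both a minimum and a maximum unless its dimension or precision is large. This is close in spirit to Theorem 3, which however holds at all dimensions and precisions. Encoding partial orders by cones is a familiar idea (Ganea et al., 2018), and our planar construction follows the two-dimensional representation of series–parallel orders (Valdes et al., 1982).

Our benchmark is the classical margin of a sign matrix (Ben-David et al., 2002; Linial et al., 2007). Its value for linear orders is known (Forster et al., 2003; see also Mathias, 1993). The upper bound in Theorem 2 writes a normalized difference as a Gaussian average of signs, as González-Pérez et al. (2024) do for Riesz–Schur transforms. Theorem 3 uses an embedding of Schoenberg (1937) and the conformal balancing of Hersch (1970) and Douady and Earle (1986). The step we believe to be new is to weight a probe by a chordal distance, which cancels the normalization while still obeying the triangle inequality.

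## 3 Tables of Facts

A *table* is a matrix $F\in\{\pm1\}^{X\times Y}$, where $X$ is a finite set of subjects and $Y$ is a finite set of attributes. The statement $(x,y)$ is true when $F(x,y)=+1$. Whenever we speak of the margin of a table, we assume that it has both true and false entries. We use four examples.

1. A **bijection** table has $(x,y)$ true when $y=g(x)$, for a bijection $g$.
2. The **order** table $O_n$ has $X=Y=[n]$, with $(x,y)$ true when $x\ge y$.
3. In a **taxonomy**, the subjects are the nodes of a rooted forest and each $y$ is attached to a node. The statement $(x,y)$ is true when $y$ is attached at or below $x$. We write $T_h$ for the complete binary tree of depth $h$ with one $y$ on each leaf.
4. The **interval** table $I_n$ has $X=[n]$ and one attribute for each interval $[l,r]\subseteq[n]$. A statement is true when $l\le x\le r$.

### 3.1 Combining Tables

**Series and parallel splits.** Call the elements of $X\sqcup Y$ *tokens*, and consider a split of a set of tokens into nonempty parts $S_1,S_2$. The split is *parallel* if every statement with one token in each part is false. It is *series* if the statements with $x\in S_1,\ y\in S_2$ are true and those with $x\in S_2,\ y\in S_1$ are false. A table is *series–parallel* if repeated splits of these two kinds break its tokens into singletons.

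Bijections are series–parallel. So are taxonomies: separate the trees by parallel splits, remove each root by a series split, and continue. A table is *nested* if the sets $\{y:F(x,y)=+1\}$ form a chain under inclusion. Nested tables, such as $O_n$, need only series splits.

**Independent fields.** For tables $F_i$ on $X_i\times Y_i$, the table $F_1\boxtimes\cdots\boxtimes F_k$ has subjects $X_1\sqcup\cdots\sqcup X_k$ and attributes $Y_1\times\cdots\times Y_k$. Its entry at $x\in X_i$ and $y=(y_1,\dots,y_k)$ is $F_i(x,y_i)$. Thus $y$ is one token with $k$ fields, and each statement concerns one field. We write $F^{[k]}$ when all $k$ tables equal $F$.

## 4 Analysis of the One-Layer Model

**Setup.** Let $\mathsf N(v)=v/\|v\|$. We study the representations
$$\Phi(x,y)=\mathsf N(a_x-b_y),\qquad a_x\ne b_y,\tag{1}$$
where the vectors $a_x,b_y$ and their dimension are arbitrary. A unit vector $w$ and a threshold $\theta$ have *margin* $\delta>0$ if
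$$F(x,y)\big(\langle w,\Phi(x,y)\rangle-\theta\big)\ge\delta\quad\text{for all }x,y.\tag{2}$$
This forces $|\theta|\le1$. Let $\mu(F)$ be the supremum of $\delta$ over all choices.

The form (1) covers two kinds of one-layer attention-only model, with all tokens other than $x,y$ held fixed.

- If the attention weights depend only on position, the residual stream is additive in $x$ and $y$, for any number of heads.
- If a single softmax head is read at a later token, the residual stream has the form $r+(\alpha_xv_x+\beta_yv_y+v_0)/(\alpha_x+\beta_y+\alpha_0)$. Multiplying by the positive denominator makes it additive and does not change its normalization.

The first case contains the theoretical model of Ravfogel et al. (2025). The second contains their fully trained one-layer model at the second subject $x'$.

Conversely, their theoretical model at the token $y$ is $\mathsf N\big(e_y+p_2+\frac12W(e_x+e_y+p_1+p_2)\big)$, with one-hot embeddings. Setting $We_x=2ta_x$, $We_y=-2tb_y$ and $Wp_1=Wp_2=0$ gives (1) as $t\to\infty$. The vectors fit because they span at most $|X|+|Y|$ dimensions. So $\mu(F)$ is exactly the optimal margin of that model over all $W$.

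We also allow $G$ groups of coordinates to be normalized separately:
$$\Phi(x,y)=G^{-1/2}\big(\mathsf N(a^1_x-b^1_y),\dots,\mathsf N(a^G_x-b^G_y)\big).$$
The optimal margin is then written $\mu_G(F)$. Repeating one group shows that $\mu_G\ge\mu_1=\mu$.

The *classical margin* $m(F)$ is the largest $\delta$ for which there are vectors $u_x,v_y$ of norm at most $1$ with $F(x,y)\langle u_x,v_y\rangle\ge\delta$ for all $x,y$.

**The largest margins.** We first classify the tables on which the mechanism works best.

**Theorem 1 (Optimal margin).** *Let $F$ be a table.*

1. *If $F$ is nested, then $\mu(F)=1$.*
2. *If $F$ is not nested and $F$ or $-F$ is series–parallel, then $\mu(F)=1/2$. Two dimensions suffice to approach this value.*
3. *In every other case, $\mu(F)<1/2$.*

The proof is in Appendix A.2. Every bijection on two or more subjects has $\mu=1/2$, and every taxonomy has $\mu\ge1/2$. The construction places the levels of a hierarchy at widely different scales. Normalization then magnifies the level at which $x$ and $y$ part ways.

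**Comparison with inner products.** Define
$$\Lambda_n=\frac1n\sum_{k=1}^n\frac1{\sin\frac{(2k-1)\pi}{2n}}=\frac2\pi\ln n+O(1).$$

**Theorem 2 (Largest gain from normalization).** *For every $G$ and every table $F$ with $n$ subjects,*
$$\tfrac1{11}\,m(F)\le\mu_G(F)\le(\Lambda_n+1)\,m(F).$$
*The order table has $\mu_G(O_n)=1=\Lambda_n\,m(O_n)$.*

The proof is in Appendix A.3.

**A second field removes the gain.** The classical margin changes little when fields are combined: concatenating vectors gives $m(F^{[k]})\ge m(F)/\sqrt k$. The normalized margin has no such property.

**Theorem 3 (One normalization, two fields).** *For all tables $F_1,F_2$,*
$$\mu(F_1\boxtimes F_2)\le6\big(m(F_1)+m(F_2)\big).$$
*Also, every table satisfies $\mu(F)\le6\|F\|_{\rm op}/\sqrt{|X||Y|}$.*

The proof is in Appendix A.4. The idea is that normalization helps on a hard statement $(x,y)$ only if $b_y$ is very close to $a_x$, in a suitable metric. A typical attribute $y$ takes part in one hard statement from each field. The two subjects involved are independent, so they are often far apart, and then $b_y$ cannot be close to both.

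The same idea counts the normalizations that a table needs.

**Theorem 4 ($G$ normalizations serve $G$ fields).** *Let $F$ be a table and let $G,k\ge1$.*

1. *If $k\le G$, then $\mu_G(F^{[k]})\ge\mu(F)/G$.*
2. *If $k>G$, then*
$$\frac{m(F)}{11\sqrt k}\le\mu_G(F^{[k]})\le C_G\,m(F),\qquad C_G=4(G+1)\big(12G^2(G+1)^2\big)^{2G}.$$

A softmax is also a normalization, and it obeys the same count when its values are bounded.

**Corollary (Softmax heads).** *Consider $G$ softmax heads read at a fixed later token, with value vectors of norm at most $1$. Let $\Phi$ be the concatenation of their outputs divided by $\sqrt G$, with no further normalization. Then margins arbitrarily close to $1/G$ are possible on $O_n^{[G]}$. For every table $F$, the margin on $F^{[G+1]}$ is at most $2C_G\,m(F)$.*

Both proofs are in Appendix A.5.

**Statements with a relation token.** Now let statements be triples $(x,r,y)$, true when $y=g_r(x)$. The two kinds of model in the setup then give representations $\mathsf N(a_x+c_r-b_y)$.

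**Theorem 5 (Two relations).** *Let $g_1\ne g_2$ be bijections from $X$ to $Y$. No representation $\mathsf N(a_x+c_r-b_y)$, in any dimension, admits a hyperplane that strictly separates the true triples from the false ones.*

The proof is in Appendix A.6.

## 5 Examples

The following values are derived in Appendix A.7.

| Table | Classical margin $m$ | Margin $\mu$ after one normalization |
|---|---|---|
| Bijection | $\Theta(1)$ | $1/2$ |
| Order $O_n$ | $1/\Lambda_n$ | $1$ |
| Intervals $I_n$ | $\Theta(1/\log n)$ | $\Theta(1/\log n)$ |
| One binary taxonomy $T_h$ | $\Theta(h^{-1/2})$ | $1/2$ |
| Two binary taxonomies $T_h^{[2]}$ | $\Theta(h^{-1/2})$ | $\Theta(h^{-1/2})$ |
| $n\times n$ Hadamard matrix | $n^{-1/2}$ | $\Theta(n^{-1/2})$ |

**Dates.** Statements such as "year $x$ is after the start of event $y$" admit margin $1$. Statements such as "year $x$ falls within event $y$" admit only $\Theta(1/\log n)$, because the start and the end act as independent fields. A second normalization group restores a constant margin: $\mu_2(I_n)\ge1/2$.

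**Taxonomies.** For each fixed $G$,
$$\mu_G\big(T_h^{[G]}\big)\ge\frac1{2G},\qquad\mu_G\big(T_h^{[G+1]}\big)=\Theta_G(h^{-1/2}).$$
So $k$ independent binary taxonomies admit a margin independent of their depth exactly when there are at least $k$ groups.

**Transitivity.** Every table describes a partial order of height two, in which $x<y$ when $(x,y)$ is true. The Hadamard row therefore shows that transitivity alone does not give a large margin.

## 6 Discussion and Limitations

In the models we study, the normalizing scalar is a resource shared by all facts. One hierarchy can use it to obtain a margin independent of its size, and extra width does not supply a second copy. A direct test would be to train on $k$ independent taxonomies with $G$ normalization groups and track the probe margin as the depth grows. We have run no experiments, and we do not show that gradient descent finds our constructions.

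Our margin is measured after normalization and in the worst case over statements. The construction in Theorem 1 uses a range of scales that grows with the depth of the decomposition, so it need not tolerate noise added before normalization. The tables $F^{[k]}$ contain every combination of fields, and correlated fields may be easier. The logarithmic rates are slow, so the resulting numerical bounds are informative only for large tables. We have not determined the correct dependence of $C_G$ on $G$.

The bounds do not cover MLPs, further layers, content-based attention whose query is $y$ itself, or several content-based heads followed by a normalization. They limit this particular mechanism and make no claim about deep pretrained models.

## 7 Conclusion

The truth encoding of Ravfogel et al. (2025) extends from bijections to all series–parallel tables, with optimal margin $1/2$ unless the table is nested. Its advantage over inner products is at most logarithmic, and each normalization provides that advantage for only one independent field.

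# Appendix

## A Theoretical analysis

### A.1 The factorization norm

For a real matrix $M$, let $\gamma_2(M)$ be the minimum of $\max_x\|u_x\|\cdot\max_y\|v_y\|$ over all factorizations $M(x,y)=\langle u_x,v_y\rangle$ in a Hilbert space. We use these standard facts (see Linial et al., 2007).

- $\gamma_2$ is a norm, and the all-ones matrix has norm $1$.
- It does not increase on passing to a submatrix.
- It is submultiplicative under entrywise products, by tensoring factorizations.

Products of matrices below are entrywise unless stated otherwise. By definition, $m(F)=\max_{\gamma_2(M)\le1}\min_{x,y}F(x,y)M(x,y)$. In particular $m(F)\ge1/\gamma_2(F)$. By the minimax theorem, there is a distribution $\nu$ on $X\times Y$, which we call *hard* for $F$, such that
$$\mathbb E_\nu[FM]\le m(F)\,\gamma_2(M)\quad\text{for all }M.\tag{3}$$
Applying the operator norm to each coordinate of a factorization and then using Cauchy–Schwarz gives, for any matrix $H$,
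$$\sum_{x,y}H(x,y)M(x,y)\le\|H\|_{\rm op}\sqrt{|X||Y|}\;\gamma_2(M).\tag{4}$$
Finally, for a standard Gaussian vector $\xi$ and $z\neq0$, rotation invariance gives
$$\mathsf N(z)=\sqrt{\pi/2}\;\mathbb E\big[\xi\operatorname{sign}\langle\xi,z\rangle\big],\qquad\|z\|=\sqrt{\pi/2}\;\mathbb E|\langle\xi,z\rangle|.\tag{5}$$

Throughout, we call $\langle w,\Phi(x,y)\rangle$ the *score* and write $M_\Phi(x,y)=\langle w,\Phi(x,y)\rangle-\theta$.

### A.2 Proof of Theorem 1

**Nested tables.** Scores lie in $[-1,1]$, so every margin is at most $1$. Suppose the sets $Y_x=\{y:F(x,y)=+1\}$ form a chain. In one dimension, put $a_x=|Y_x|+\frac12$. Let $b_y$ be the smallest size of a set $Y_x$ containing $y$, or $|Y|+1$ if there is none. Then $\mathsf N(a_x-b_y)=F(x,y)$, so $\mu(F)=1$.

**The bound $1/2$.** If $F$ is not nested, there are true statements $(x,y),(\tilde x,\tilde y)$ such that $(x,\tilde y),(\tilde x,y)$ are false. The two true difference vectors have the same sum as the two false ones. So $\langle w,a-b\rangle$ cannot be positive on both true statements and negative on both false ones.

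Hence (2) forces $|\theta|\ge\delta$. Replacing $(F,w,\theta)$ by $(-F,-w,-\theta)$ if necessary, we get
$$\delta\le\theta\le1-\delta,\tag{6}$$
where the second inequality holds because true scores are at most $1$. Thus $\mu(F)\le1/2$.

**Series–parallel tables reach $1/2$.** Let $e,w$ be an orthonormal basis of $\mathbb R^2$, and fix $\epsilon>0$. We place the tokens so that true scores exceed $1-\epsilon$ and false scores are below $\epsilon$, by induction on the splits.

A single token can go anywhere. Given placements of $S_1$ and $S_2$, translate $S_1$ by $te$ for a parallel split, or by $tw$ for a series split. Scores within each part do not change. As $t\to\infty$, the scores across a parallel split tend to $0$. Across a series split they tend to $1$ if $x\in S_1$, and to $-1$ if $x\in S_2$. A large $t$ completes the induction, and $\theta=1/2$ gives margin $1/2-\epsilon$. Also $\mu(-F)=\mu(F)$.

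**No other table reaches $1/2$.** Suppose $F$ is not nested, and take a sequence of solutions with $\delta\to1/2$. After passing to a subsequence and possibly negating $F$, all of them satisfy (6). True scores are then at least $2\delta\to1$, and false scores are at most $1-2\delta\to0$. We may assume that all solutions lie in $\mathbb R^{|X|+|Y|+1}$ and share the same $w$.

It suffices to split every set $S$ of two or more tokens. If $S$ has only subjects or only attributes, any split is parallel. Otherwise its points have positive diameter. Translate one of them to the origin and rescale to diameter $1$, which changes no score. Along a subsequence, the points of $S$ converge to a configuration of diameter $1$. There are two cases.

*The limit points do not all have the same projection onto $w^\perp$.* Let $S_1$ be the tokens with one given projection, and let $S_2$ be the rest. A statement across the split has a limiting difference vector that is nonzero and not parallel to $w$. Its limiting score is below $1$, so it is false. The split is parallel.

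*The limit points lie on a line parallel to $w$.* Let $S_1$ be the tokens that are highest in the direction $w$, and let $S_2$ be the rest. Statements with $x\in S_1,\ y\in S_2$ have limiting score $1$, so they are true. Statements with $x\in S_2,\ y\in S_1$ have limiting score $-1$, so they are false. The split is series. ∎

### A.3 Proof of Theorem 2

The first lemma is classical (Mathias, 1993; Forster et al., 2003). We include a proof of the form we need.

**Lemma 1.** *If $|X|=n$ and $\alpha_x\ne\beta_y$ are real numbers, then the matrix $\operatorname{sign}(\alpha_x-\beta_y)$ has $\gamma_2$ norm at most $\Lambda_n$. Moreover $m(O_n)=1/\Lambda_n$.*

*Proof.* Let $i(x)\in[n]$ be the rank of $\alpha_x$, with ties broken arbitrarily, and let $j(y)=\#\{x:\alpha_x<\beta_y\}$. Then $\alpha_x-\beta_y$ has the sign of the half-integer $t=i(x)-j(y)-\frac12$, and $|t|<n$. With $\varphi_k=(2k-1)\pi/(2n)$, we have
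$$\operatorname{sign}t=\frac1n\sum_{k=1}^n\frac{\sin(2t\varphi_k)}{\sin\varphi_k}.$$
Indeed, both sides are odd in $t$. For $t=q+\frac12$ with $0\le q<n$, the $k$th ratio equals $1+2\sum_{r=1}^q\cos(2r\varphi_k)$, and $\sum_k\cos(2r\varphi_k)=0$ for $0<r<n$. By the formula for the sine of a difference, each matrix $\sin(2t\varphi_k)$ factors through unit vectors in $\mathbb R^2$. This proves the first claim, and with it $m(O_n)\ge1/\Lambda_n$.

For the reverse inequality, let $H(x,y)=1/(n\sin(\pi t/n))$, where now $t=x-y+\frac12$. This matrix has the sign pattern of $O_n$, and each row has absolute sum $\Lambda_n$. Summing a geometric series gives
$$(-1)^{x-y}H(x,y)=\frac1n\sum_{k=0}^{n-1}\exp\Big(\frac{2\pi\mathrm i}{n}\big(k-\tfrac{n-1}2\big)\big(x+\tfrac12-y\big)\Big).$$
The right side is the ordinary product of two unitary matrices, so $\|H\|_{\rm op}=1$. Now (4) gives $n\Lambda_n\,m(O_n)\le n$. ∎

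**Upper bound.** Write $w=(w_1,\dots,w_G)$, so that $\sum_j\|w_j\|\le\sqrt G$. By (5),
$$\langle w_j,\mathsf N(a_x^j-b_y^j)\rangle=\sqrt{\pi/2}\;\mathbb E\Big[\langle\xi,w_j\rangle\operatorname{sign}\big(\langle\xi,a^j_x\rangle-\langle\xi,b^j_y\rangle\big)\Big].$$
By Lemma 1 and convexity, this matrix has $\gamma_2$ norm at most $\Lambda_n\|w_j\|$. Hence $\gamma_2(M_\Phi)\le\Lambda_n+1$, and (2) gives $m(F)\ge\delta/(\Lambda_n+1)$.

**Lower bound.** Take $u_x,v_y$ attaining $m(F)$. Pad them to unit length using one new coordinate for the subjects and another for the attributes. Put $a_x=(\sqrt2,u_x)$ and $b_y=(0,v_y)$.

The first coordinate of $\mathsf N(a_x-b_y)$ is $f(\langle u_x,v_y\rangle)$, where $f(s)=(2-s)^{-1/2}$. On $[-1,1]$ we have $f'\ge\frac12\,3^{-3/2}>\frac1{11}$. So the threshold $f(0)$ gives margin at least $m(F)/11$.

The claim about $O_n$ follows from Theorem 1 and Lemma 1. ∎

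### A.4 Proof of Theorem 3

For a center $o\in\mathbb R^d$ and a scale $\Delta>0$, define
$$\ell(u)=\sqrt{\Delta^2+\|u-o\|^2},\qquad\chi_{o,\Delta}(u,v)=\frac{\Delta\|u-v\|}{\ell(u)\ell(v)},\qquad\sigma(u)=\frac{\Delta\,(u-o,\ \Delta)}{\ell(u)^2}\in\mathbb R^{d+1}.$$
The map $\sigma$ is an inverse stereographic projection. Since $\|\sigma(u)\|^2=\Delta^2/\ell(u)^2$ equals the last coordinate of $\sigma(u)$, its image lies on the sphere of radius $\frac12$ about $c=(0,\frac12)$.

The identity $\big\|p/\|p\|^2-q/\|q\|^2\big\|=\|p-q\|/(\|p\|\|q\|)$ gives $\chi_{o,\Delta}(u,v)=\|\sigma(u)-\sigma(v)\|$. So $\chi=\chi_{o,\Delta}$ is a metric bounded by $1$, the *chordal metric*.

**Lemma 2 (Chordal weights cancel normalization).** *For all $o,\Delta,w$ and all vectors $a_x\ne b_y$,*
$$\gamma_2\big(\chi(a_x,b_y)\big)\le2,\qquad\gamma_2\big(\chi(a_x,b_y)\,\langle w,\mathsf N(a_x-b_y)\rangle\big)\le\|w\|.$$

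*Proof.* For $s\in\mathbb R^{d+1}$, define a square-integrable function of a Gaussian vector $\xi$ and a real variable $t$, the latter with Lebesgue measure, by
$$\phi_s(\xi,t)=(\pi/2)^{1/4}\big(\mathbf 1\{t<\langle\xi,s\rangle\}-\mathbf 1\{t<\langle\xi,c\rangle\}\big).$$
By (5), $\|\phi_s-\phi_{s'}\|^2=\|s-s'\|$. In particular $\|\phi_{\sigma(u)}\|^2=\frac12$. Therefore $\chi(a,b)=1-2\langle\phi_{\sigma(a)},\phi_{\sigma(b)}\rangle$, which gives the first bound.

For the second, we may assume $\|w\|=1$. The factor $\|a-b\|$ cancels, leaving
$$\chi(a,b)\,\langle w,\mathsf N(a-b)\rangle=\frac{\langle w,a-o\rangle}{\ell(a)}\cdot\frac{\Delta}{\ell(b)}-\frac{\Delta}{\ell(a)}\cdot\frac{\langle w,b-o\rangle}{\ell(b)}.$$
This is the inner product of two vectors in the unit disk, one depending on $a$ and the other on $b$. ∎

**Lemma 3 (Balancing).** *If $P,Q$ are independent random points with disjoint finite supports, then $\sup_{o,\Delta}\mathbb E\,\chi_{o,\Delta}(P,Q)\ge\frac12$.*

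*Proof.* Suppose first that $P$ has an atom $p$ of mass at least $\frac12$. Take $o=p$ and let $\Delta\to0$. Then $\chi(p,q)\to1$ for every $q\ne p$, and the claim follows.

Otherwise, let $\lambda<\frac12$ be the largest mass of an atom, and let $\epsilon$ be the least distance between atoms. Consider
$$\Psi(o,\Delta)=\mathbb E\log\big(\Delta+\|P-o\|^2/\Delta\big).$$
We have $\Psi\ge\log\Delta$ and $\Psi\ge\mathbb E\log(2\|P-o\|)$. At most one atom is at distance less than $\epsilon/2$ from $o$, so for $\Delta\le\epsilon/2$ we also have
$$\Psi\ge\lambda\log\Delta+(1-\lambda)\log\frac{\epsilon^2}{4\Delta}.$$
These three bounds show that $\Psi\to\infty$ when $\Delta\to\infty$, when $\|o\|\to\infty$, and when $\Delta\to0$. So $\Psi$ attains its minimum.

At a minimum, its derivatives in $o$ and $\Delta$ vanish:
$$\mathbb E\frac{P-o}{\ell(P)^2}=0,\qquad\mathbb E\frac{\Delta^2}{\ell(P)^2}=\frac12.$$
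This says that $\mathbb E\,\sigma(P)=c$. Hence $\mathbb E\,\chi(P,q)^2=\frac14+\frac14$ for every $q$. Since $\chi\le1$, we get $\mathbb E\,\chi(P,Q)\ge\frac12$. ∎

**Two fields.** Take a solution with margin $\delta$ for $F_1\boxtimes F_2$. By a small perturbation, with arbitrarily small loss in $\delta$, we may assume that the vectors $a_x$ are distinct.

Draw $(x_1,y_1)$ and $(x_2,y_2)$ independently from hard distributions for $F_1$ and $F_2$, and put $y=(y_1,y_2)$. Fix any $o,\Delta$. Lemma 2 and $|\theta|\le1$ give $\gamma_2(\chi M_\Phi)\le3$.

Conditioning on the other field of $y$ leaves a submatrix indexed by $X_i\times Y_i$, and does not change the law of $(x_i,y_i)$. So (2) and (3) give
$$\delta\;\mathbb E\,\chi(a_{x_i},b_y)\le\mathbb E\big[F_i(x_i,y_i)\,\chi(a_{x_i},b_y)\,M_\Phi(x_i,y)\big]\le3\,m(F_i).$$
Add these inequalities for $i=1,2$ and apply the triangle inequality:
$$\delta\;\mathbb E\,\chi(a_{x_1},a_{x_2})\le3\big(m(F_1)+m(F_2)\big).$$
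Lemma 3 now gives the first claim.

**The spectral bound.** Given a solution for $F$, draw $x$ and $y$ independently and uniformly. By (2), (4) and Lemma 2,
$$\delta\;\mathbb E\,\chi(a_x,b_y)\le\mathbb E[F\chi M_\Phi]\le3\|F\|_{\rm op}/\sqrt{|X||Y|}.$$
Apply Lemma 3 with $P=a_x$ and $Q=b_y$. ∎

### A.5 Proof of Theorem 4 and its corollary

With several groups, the subjects must be far apart in all groups at once. We therefore replace Lemma 3 by a statement that holds with high probability. It uses an average of chordal metrics. Such an average is again a metric, and by convexity it satisfies both bounds of Lemma 2.

**Lemma 4.** *Let $P_1,\dots,P_k$, with $k\ge2$, be independent random points with pairwise disjoint finite supports. Let $s\ge1$ be an integer. There is a random average $\omega$ of chordal metrics, independent of these points, such that for all $i\ne i'$,*
$$\Pr\Big[\omega(P_i,P_{i'})<\frac1{4k^2s^2}\Big]\le\frac3{s+1}.$$

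*Proof.* Let $\epsilon$ be the least distance between distinct points in the union of the supports. Draw two lists $A$ and $B$, each containing $s$ fresh independent copies of every $P_i$. Let $\omega$ be the average of the $k^2s^2$ metrics
$$\chi_{o,\Delta},\qquad\Delta=\max\{\epsilon,\|o-o'\|\},\qquad o\in A,\ o'\in B.$$

Write $p=P_i$, $q=P_{i'}$ and $D=\|p-q\|\ge\epsilon$. Among the $s$ copies of $P_{i'}$ in $A$, let $o$ be one nearest to $p$. This choice depends only on $p$ and $A$. Put $R(u)=\|u-o\|$. We exclude two events.

*First event: $R(p)>D$.* Then $q$ is strictly nearer to $p$ than all $s$ of its copies in $A$. By exchangeability, this has probability at most $1/(s+1)$.

*Second event: no copy $o'$ of $P_{i'}$ in $B$ has $R(o')$ in the closed interval between $R(p)$ and $R(q)$.* Given $p$ and $A$, the values of $R$ at $q$ and at its $s$ copies in $B$ are independent and identically distributed. On this event, $R(q)$ is the unique smallest of those values that are at least $R(p)$, or the unique largest of those that are at most $R(p)$. Each case has probability at most $1/(s+1)$.

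Outside these events, $R(p)\le D$ and $R(q)\le2D$. Some $o'\in B$ then gives a scale with
$$\min\{R(p),R(q)\}\le\Delta\le2D.$$
For this center and scale, $\ell(p)\ell(q)\le\sqrt2\,\Delta\cdot\sqrt8\,D=4\Delta D$. So $\chi_{o,\Delta}(p,q)\ge\frac14$, and $\omega(p,q)\ge1/(4k^2s^2)$. ∎

**Upper bound for $k>G$.** The table $F^{[k]}$ contains $F^{[G+1]}$ as a subtable, so we may take $k=G+1$. Consider a solution with margin $\delta$. As before, we may assume that within each group the vectors $a_x^j$ are distinct.

Draw $(x_i,y_i)$, for $i=1,\dots,k$, independently from a hard distribution for $F$. Regard $x_i$ as a subject of the $i$th field, and put $y=(y_1,\dots,y_k)$.

*Step 1: separate the subjects.* Put $s=3G^2k$ and $\eta=1/(4k^2s^2)$. In each group $j$, apply Lemma 4 to the points $a^j_{x_1},\dots,a^j_{x_k}$, obtaining a metric $\omega_j$. A union bound over the $G$ groups and the $kG/2$ pairs shows that the event
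$$\omega_j(a^j_{x_i},a^j_{x_{i'}})\ge\eta\quad\text{for all }j\text{ and all }i\ne i'\tag{7}$$
has probability at least $\frac12$. Fix a realization of the metrics for which this is still true.

*Step 2: find a field that no group serves.* Define the weight
$$\Omega(x,y)=\prod_{j=1}^G\omega_j(a_x^j,b_y^j).$$
Suppose (7) holds. By the triangle inequality, each group $j$ has at most one index $i$ with $\omega_j(a^j_{x_i},b^j_y)<\eta/2$. There are $G+1$ indices and only $G$ groups, so some $i$ has $\Omega(x_i,y)\ge(\eta/2)^G$. Therefore
$$\sum_{i=1}^k\mathbb E\,\Omega(x_i,y)\ge\tfrac12(\eta/2)^G.\tag{8}$$

*Step 3: bound the weighted probe.* Expand
$$\Omega M_\Phi=G^{-1/2}\sum_j\Big(\omega_j\,\langle w_j,\mathsf N(a^j_x-b^j_y)\rangle\Big)\prod_{j'\ne j}\omega_{j'}\;-\;\theta\,\Omega.$$
Lemma 2, submultiplicativity and $\sum_j\|w_j\|\le\sqrt G$ give
$$\gamma_2(\Omega M_\Phi)\le2^{G-1}+2^G\le2^{G+1}.\tag{9}$$
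Condition on all fields of $y$ other than the $i$th. Then (2), (3) and (9) give $\delta\,\mathbb E\,\Omega(x_i,y)\le2^{G+1}m(F)$. Summing over $i$ and using (8),
$$\delta\le4k(4/\eta)^G\,m(F)=4k\,(12G^2k^2)^{2G}\,m(F)=C_G\,m(F).$$

**Lower bound for $k>G$.** Let $u_x,v_y$ attain $m(F)$, and let $e_1,\dots,e_k$ be orthonormal. Give the subject $x$ of field $i$ the vector $e_i\otimes u_x$. Give the attribute $y$ the vector $k^{-1/2}\sum_ie_i\otimes v_{y_i}$. This shows that $m(F^{[k]})\ge m(F)/\sqrt k$, and Theorem 2 applies.

**The case $k\le G$.** It suffices to treat $k=G$. Take a solution $(a,b,w,\theta)$ for $F$ with margin $\delta$, and add a new orthogonal direction $e$. Put $b^j_y=b_{y_j}$. Put $a^j_x=a_x$ if $x$ belongs to field $j$, and $a_x^j=te$ otherwise.

Use the probe $G^{-1/2}(w,\dots,w)$ with threshold $\theta/G$. As $t\to\infty$, the contribution of every group other than that of $x$ vanishes. The limiting margin is at least $\delta/G$. ∎

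**Proof of the corollary.** After merging the fixed tokens into the subject's term, each head outputs
$$\frac{\alpha_xv_x+\beta_yv_y}{\alpha_x+\beta_y},\qquad\alpha_x,\beta_y>0,\quad\|v_x\|,\|v_y\|\le1.$$
Run Steps 1 and 2 with the points $a_x=\alpha_x$ and $b_y=-\beta_y$ on the real line, separately for each head. Every center $o$ chosen in Lemma 4 is one of the $\alpha_x$. So $o>0$ and $\ell(b_y)\ge\max\{\Delta,o,\beta_y\}$.

For head $j$, write $s_x=\langle w_j,v_x\rangle$ and $t_y=\langle w_j,v_y\rangle$. Then
$$\chi(a_x,b_y)\,\frac{\alpha_xs_x+\beta_yt_y}{\alpha_x+\beta_y}=\frac{s_x(\alpha_x-o)}{\ell(a_x)}\cdot\frac\Delta{\ell(b_y)}+\frac{s_x\Delta}{\ell(a_x)}\cdot\frac o{\ell(b_y)}+\frac\Delta{\ell(a_x)}\cdot\frac{t_y\beta_y}{\ell(b_y)}.$$
This matrix has $\gamma_2$ norm at most $3\|w_j\|$. The bound (9) becomes $3\cdot2^{G-1}+2^G\le2^{G+2}$, and Step 3 gives $\delta\le2C_G\,m(F)$.

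For $O_n^{[G]}$, give the fixed tokens negligible attention. In head $j$, take $\beta_y=K^{y_j}$ and $v_y=-1$. For a subject $x$ of field $j$, take $\alpha_x=K^{x+1/2}$ and $v_x=1$. For other subjects, take $\alpha_x=K^{n+1}$ and $v_x=0$. As $K\to\infty$, the head of $x$'s field outputs the truth value and all others output $0$. The uniform probe then has margin tending to $1/G$. ∎

### A.6 Proof of Theorem 5

The permutation $g_2^{-1}\circ g_1$ has a cycle $x_1,\dots,x_L$ with $L\ge2$. With indices taken cyclically, put $y_i=g_1(x_i)=g_2(x_{i+1})$ and
$$z_i=a_{x_i}+c_1-b_{y_i},\qquad z_i'=a_{x_{i+1}}+c_1-b_{y_i},\qquad v=c_2-c_1.$$
The vectors $z_i$ and $z_i'+v$ come from true triples. The vectors $z_i'$ and $z_i+v$ come from false ones. Also $\sum_iz_i=\sum_iz_i'$.

Suppose $(w,\theta)$ separates the normalized vectors. Negating $(w,\theta)$ only exchanges the roles of $z$ and $z'$, so we may assume $\theta\ge0$. The cone
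$$K=\{z:\langle w,z\rangle>\theta\|z\|\}$$
is then closed under addition. It contains every $z_i$ and $z_i'+v$, and no $z_i'$ or $z_i+v$.

The last two kinds of vector also avoid $-K$:

- If $z_i+v\in-K$, then $-v=z_i-(z_i+v)\in K$. Hence $z_i'=(z_i'+v)-v\in K$, a contradiction.
- If $z_i'\in-K$, then $v=(z_i'+v)-z_i'\in K$. Hence $z_i+v\in K$, a contradiction.

The quadratic form $Q(z)=\langle w,z\rangle^2-\theta^2\|z\|^2$ is positive exactly on $K\cup-K$. So $A(z)=Q(z)-Q(z+v)$ is positive at every $z_i$ and negative at every $z_i'$. But $A$ is affine, so $\sum_iA(z_i)=\sum_iA(z_i')$. This is a contradiction. ∎

### A.7 The values in Section 5

**Bijections and orders.** Up to relabeling, a bijection table is twice the identity minus the all-ones matrix, so $m\ge1/3$. The other values in these two rows come from Theorems 1 and 2.

**Intervals.** Restricting $I_{2n}$ to the intervals with $l\le n<r$ gives $O_n\boxtimes O_n$, after reversing the second order. So $m(I_{2n})\le1/\Lambda_n$, and Theorem 3 gives $\mu(I_{2n})\le12/\Lambda_n$. Odd sizes follow by passing to a subtable.

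In the other direction,
$$I_n(x,[l,r])=\operatorname{sign}\big(x-l+\tfrac12\big)+\operatorname{sign}\big(r+\tfrac12-x\big)-1.$$
Lemma 1 gives $m(I_n)\ge1/(2\Lambda_n+1)$, and Theorem 2 gives the matching lower bound on $\mu$. With two one-dimensional groups computing the two signs, the uniform probe scores $1$ on true statements and $0$ on false ones. Hence $\mu_2(I_n)\ge1/2$.

**Binary taxonomies.** Each leaf lies in $h+1$ categories. So $\gamma_2(T_h)\le2\sqrt{h+1}+1$, and $m(T_h)=\Omega(h^{-1/2})$.

The upper bound is the standard martingale argument. Let $u_x,v_y$ attain $m(T_h)$, and let $y$ be a uniform leaf. Let $x_t$ be its ancestor at depth $t$, and let $\tilde x_t$ be the sibling of $x_t$. The vector
$$Z=\sum_{t=1}^h(u_{x_t}-u_{\tilde x_t})$$
is a sum of martingale differences of norm at most $2$, so $\mathbb E\|Z\|^2\le4h$. Also $\|Z\|\ge\langle Z,v_y\rangle\ge2h\,m(T_h)$. Hence $m(T_h)\le h^{-1/2}$.

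The remaining claims about taxonomies follow from Theorems 1, 3 and 4, together with $m(F)/\sqrt k\le m(F^{[k]})\le m(F)$.

**Hadamard matrices.** Taking $u_x=e_x$ and $v_y=F(\cdot,y)/\sqrt n$ gives $m(F)\ge n^{-1/2}$. Since $\|F\|_{\rm op}=\sqrt n$, inequality (4) gives equality. Theorems 2 and 3 then give $1/(11\sqrt n)\le\mu(F)\le6/\sqrt n$.
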